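# Splitting every low-dimensional subset of a data set using $O(\log n)$ random projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that $O(\log n)$ random directions, drawn once for a set of $n$ points, serve all of its subsets simultaneously. With high probability, every subset that has no outliers and keeps a fixed share of its variance in $d$ dimensions loses an $\Omega(1/d)$ fraction of its variance to a cut along one of these directions. The order $\log n$ cannot be improved.

## 1 Introduction

A tree that partitions $\mathbb R^D$ is useful only if its cells become small before the data run out. In general this takes a number of levels proportional to $D$. Many data sets, however, have far fewer degrees of freedom than coordinates. Photographs of one object under a moving camera, for example, have thousands of pixels but are governed by a handful of pose parameters.

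The random projection tree (RP tree) of Freund, Dasgupta, Kabra and Verma [7] exploits such structure. Suppose that a cell has no outliers, meaning that its diameter is within a constant factor of its root mean square interpoint distance. Suppose also that all but a small fraction $\epsilon$ of its variance lies in $d$ dimensions. Their main theorem says that a cut along a random direction removes, in expectation, an $\Omega(1/d)$ fraction of the variance.

That theorem concerns one cell and a direction independent of it. In this paper we draw the directions first and allow the cell to be chosen afterwards, by any procedure.

### RP trees, dictionaries, and vector quantization

The variance within cells is the error of the vector quantizer that maps each point to the mean of its cell. To reduce this error cheaply, the implementation in [7] draws a small *dictionary* of directions and uses the best one in each cell. Its authors report that about as many directions as the tree has levels are enough. Their theorem does not cover this procedure, because each cell below the root has been shaped by the directions about to be tried on it. We prove the following (the formal statement is in Section 2.3).

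> Fix $n$ points and any $\epsilon<1$, and draw $O((1-\epsilon)^{-2}\log n)$ random directions. With high probability, for every $d$, **every** subset that has no outliers and has a $1-\epsilon$ fraction of its variance in $d$ dimensions can be cut along one of these directions so that its variance falls by an $\Omega((1-\epsilon)^2/d)$ fraction.

The expectation for one cell thus becomes a worst-case guarantee over exponentially many cells, and $\epsilon$ no longer has to be small. When $\epsilon$ is small, half of the directions work, with exactly the threshold prescribed in [7]. Outliers cost only a factor logarithmic in the ratio of the diameter to the root mean square distance. For fixed $\epsilon\in(0,1)$, we also show that $\Omega(\log n)$ directions can be necessary, even if they are chosen by looking at the data.

### Partition trees and dimension reduction

Dasgupta and Freund [2] prove the bound of [7] for cuts at the mean or median. They note that the cells on one level may share a direction, which is still independent of the cells it cuts; see also [9]. Verma, Kpotufe and Dasgupta [14] and McCartin-Lim, McGregor and Wang [12] analyze directions computed from the data. These can beat the rate $1/d$ when one eigenvalue dominates, but they require a new direction for each cell. All of these covariance bounds are stated for $\epsilon$ below a small constant. Maximum diameters have been bounded under doubling dimension [1, 6] and affine dimension [8], again using independent randomness along each path. We know of no earlier guarantee of this kind that is uniform over subsets.

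The known bounds do give something by counting. A union bound over all subsets of $n$ points calls for order $n$ directions. A union bound over the possible paths in a tree of depth $k$ calls for order $k\log k$, and covers only the cells on those paths. For fixed $\epsilon$, our theorem needs order $\log n$ in the first case. For an arbitrary distribution, it needs order $k$ to cover all outlier-free sets of probability at least $4^{-k}$, whatever their shape.

Our proof combines three existing ideas.

- A regularized covariance matrix is an average of orthogonal projections onto spans of data vectors. This identity comes from the theory of determinantal sampling [4, 5, 13].
- There are only $n^{O(s)}$ such spans of dimension $s$, while $m$ Gaussian directions behave atypically on one of them with probability $e^{-\Omega(ms)}$. Magen and Zouzias [10] used this balance to preserve volumes.
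- A change of measure, as in PAC-Bayesian analysis [11], extends such counting to general distributions.

Our contribution is the resulting estimate, uniform over cells and over regularization levels, and its conversion into splits.

## 2 The dictionary tree algorithm

### 2.1 Cells and splits

Let $\mu$ be a probability distribution on $\mathbb R^D$. A finite data set is identified with its uniform distribution. A *cell* is any Borel set $C$ with $\mu(C)>0$ whose conditional distribution has bounded support and is not a point mass. Let $\Delta(C)$ be the diameter of that support. For independent draws $X,X'$ from the conditional distribution, put

$$\Delta_A^2(C)=\mathbb E\|X-X'\|^2=2\,\mathbb E\|X-\mathbb EX\|^2,\qquad \rho(C)=\frac{\Delta^2(C)}{\Delta_A^2(C)}\ge1 .$$

A large value of $\rho(C)$ signals outliers. If $C$ is split into $C_1,C_2$, with conditional probabilities $p_1,p_2$, the *gain* of the split is

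$$1-\frac{p_1\Delta_A^2(C_1)+p_2\Delta_A^2(C_2)}{\Delta_A^2(C)} .$$

A *cut along $g$* is a split by a rule $g\cdot x\le t$. The *2-means cut* uses a threshold $t$ minimizing the within-group variance of the scalar $g\cdot X$. This is the threshold of [7].

### 2.2 Dictionary trees

Fix a constant $c\ge8$ and draw $g_1,\dots,g_m$ independently from $N(0,I_D)$. Their lengths are immaterial, so random unit vectors would give the same tree. The following rule is applied recursively, and single points are left unsplit.

**procedure** CHOOSERULE($S$)
&emsp;**if** $\rho(S)\le c$
&emsp;&emsp;**then** form the 2-means cut along each $g_i$, and **return** one of largest gain
&emsp;&emsp;**else return** the rule $\|x-\mathrm{mean}(S)\|\le r$, where $r$ is the median distance to the mean

This is the rule of [7] with the dictionary from its Section 3.1. As there, the two cases are called splits *by projection* and *by distance*.

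### 2.3 Theoretical foundations

**Definition 1** ([7]). *A cell has local covariance dimension $(d,\epsilon)$ if the $d$ largest eigenvalues of its covariance matrix sum to at least $1-\epsilon$ times the trace.*

Throughout, $\kappa=1/(50000\,c)$. No constants have been optimized.

**Theorem 2.** *Fix a distribution $\mu$ and numbers $L\ge1$, $0<\delta<1$ and $0<\eta\le1/100$. Draw a dictionary of size*

$$m\ge80\,\eta^{-2}\ln(8L/\delta).$$

*With probability at least $1-\delta$, the following hold simultaneously for every cell $C$ with $\rho(C)\le L\,\mu(C)^2$, and every $(d,\epsilon)$ such that $C$ has local covariance dimension $(d,\epsilon)$.*

*(a) If $\rho(C)\le c$ and $\epsilon,\eta\le\kappa$, then for at least half of the directions the 2-means cut has gain at least $\kappa/d$.*

*(b) If $\epsilon\le1-100\eta$, then some cut along one of the directions has gain at least*

$$\frac{(1-\epsilon)^2}{2000\,d\,\ln(e\rho(C))}.$$

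For a set of $n$ points, **the choice $L=n^2$ covers every subset with at least two points**. Indeed, a subset of $j$ points has $\Delta_A^2\ge2\Delta^2/j^2$ and mass $j/n$.

For a general $\mu$ of bounded support, take $L=16^kc$. Then $O(k+\ln(1/\delta))$ directions cover every cell with $\rho\le c$ and mass at least $4^{-k}$. In a tree of depth $k$, the points that ever enter a lighter cell have total mass at most $2^{-k}$.

Part (a) contains the projection bound of [7]. Let $\mu$ be the distribution in the cell, and take $L=c$ and $\delta=1/2$. By symmetry, a single random direction has expected gain at least $\kappa/(4d)$.

Since all subsets are covered at once, the theorem can be iterated with no further loss of probability.

**Corollary 3.** *Fix $n$ points and let $m\ge80\kappa^{-2}\ln(8n^2/\delta)$. With probability at least $1-\delta$, the following holds for every subset $S$, every $(d,\epsilon)$ such that $S$ has local covariance dimension $(d,\epsilon)$, and every $k$. The partition $\mathcal P_k$ given by $k$ levels of the dictionary tree grown on $S$ satisfies*

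$$\sum_{C\in\mathcal P_k}\frac{|C|}{|S|}\Delta_A^2(C)\le e^{-\kappa k/(2d)}\left(\Delta_A^2(S)+\frac{\Delta^2(S)}{cd}\right)+\frac{2\epsilon}{\kappa}\Delta_A^2(S).$$

*The last term can be dropped if every cell split by projection in these levels has local covariance dimension $(d,\kappa)$.*

One dictionary therefore serves all subtrees, all subsamples, and all trees rebuilt after adaptively chosen deletions. Proofs are in the supplementary material below.

## 3 Examples and lower bounds

### 3.1 Synthetic datasets

The two synthetic distributions in [7] have covariances $I+\frac1{12}\mathbf{11}^T$ and $I+\mathbf{11}^T$. At any tolerance $\epsilon<1/4$, both need $d>D/2$. With $d=1$ they admit $\epsilon=12/13$ and $\epsilon=1/2$ respectively. Part (b) is designed for samples with such spectra.

The factor $1/d$ is optimal. By (4) and (5) below, no gain exceeds the top eigenvalue divided by the trace. This ratio is $1/d$ for $\{-1,1\}^d$.

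The logarithm in (b) is also needed. On the line, give the points $\pm2^j$, $1\le j\le N$, masses proportional to $4^{-j}$. The variance and $\ln(e\rho)$ both have order $N$. A tail starting at $2^j$ has mass of order $4^{-j}$ and first moment of order $2^{-j}$. Every cut therefore removes variance $O(1)$ and has gain $O(1/N)$.

### 3.2 The size of the dictionary

**Theorem 4.** *There is an absolute constant $A$ such that, for all $0<\epsilon<1$ and $m\ge2$, some set of at most $Am^7\epsilon^{-m}$ points in $\mathbb R^{m+1}$ has the following property. For any $m$ directions, it has a subset with $\rho=2$ and local covariance dimension $(1,\epsilon)$ on which every cut along those directions has gain at most $24/m$.*

Thus, for fixed $\epsilon$, guaranteeing any fixed positive gain on all such subsets of $n$ points can require $(1-o(1))\ln n/\ln(1/\epsilon)$ directions. This matches Theorem 2 in $n$. As $\epsilon\to1$, the two bounds differ by a factor of order $1/(1-\epsilon)$, which we have not removed.

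### 3.3 The streaming version

The implementation in [7] also estimates its statistics from a stream and performs distance splits on projected data. We do not analyze these two changes. Our gains are computed exactly in $\mathbb R^D$, and our constants are far too large to account for the 10 to 20 directions used there.

## Supplementary material

We write $\operatorname{avg}_i$ for $\frac1m\sum_{i=1}^m$. For a positive semidefinite matrix $M$ and $\lambda>0$, let

$$\phi_\lambda(M)=\lambda M(M+\lambda I)^{-1}.$$

This replaces each eigenvalue $\sigma$ by $\lambda\sigma/(\sigma+\lambda)\le\min(\sigma,\lambda)$.

### A.1 An average of projections

For a tuple $\mathbf u=(u_1,\dots,u_s)$, let $V(\mathbf u)$ be its Gram determinant and $\Pi(\mathbf u)$ the orthogonal projection onto its span. The empty tuple has $V=1$ and $\Pi=0$. The next identity is known [4, 5, 13], and we include a proof.

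**Lemma 5.** *Let $\tau$ be a probability measure on the unit sphere, $M=\int uu^Td\tau$, and $N=\det(I+M/\lambda)$. Define a measure $Q$ on tuples of lengths $0\le s\le D$ by*

$$dQ(\mathbf u)=\frac{V(\mathbf u)}{N\lambda^ss!}\,d\tau^{\otimes s}(\mathbf u).$$

*Then $Q$ is a probability measure, $\lambda\,\mathbb E_Q\Pi=\phi_\lambda(M)$, and $\lambda\,\mathbb E_Qs=\operatorname{tr}\phi_\lambda(M)$.*

*Proof.* Let $\omega$ be a finite measure on the sphere and $B=\int uu^Td\omega$. Let $J$ be a set of $s$ coordinates, and let $U_J$ consist of rows $J$ of the matrix with columns $u_1,\dots,u_s$. Expanding determinants gives $\det B_{JJ}=\frac1{s!}\int(\det U_J)^2d\omega^{\otimes s}$. Summing over $J$ and using the Cauchy–Binet formula,

$$\det(I+B)=\sum_{s\ge0}\frac1{s!}\int V\,d\omega^{\otimes s}.$$

The choice $\omega=\tau/\lambda$ shows that $Q$ has mass one.

Now add to $\tau/\lambda$ an atom of mass $t$ at a unit vector $v$, and compare coefficients of $t$. The left side gives $N\,v^T(I+M/\lambda)^{-1}v$. Since $V(\mathbf u,v)=V(\mathbf u)\,v^T(I-\Pi(\mathbf u))v$, the right side gives $N\,v^T(I-\mathbb E_Q\Pi)v$. Hence $\mathbb E_Q\Pi=M(M+\lambda I)^{-1}$. Finally, $\operatorname{tr}\Pi=s$ whenever $V>0$. ∎

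### A.2 One event for all cells

**Lemma 6.** *Fix a probability measure $\pi$ on the unit sphere, and let $L,\delta,\eta,m$ be as in Theorem 2. With probability at least $1-\delta$, the following hold for every probability measure $\tau\le L\pi$. First, with $M=\int uu^Td\tau$,*

$$\operatorname{avg}_i\,g_i^T\phi_\lambda(M)g_i\le\operatorname{tr}\phi_\lambda(M)+\eta\qquad\text{for all }\lambda>0.\tag{1}$$

*Second, with $Z\sim N(0,1)$,*

$$\left|\operatorname{avg}_i\int f(g_i\cdot u)\,d\tau(u)-\mathbb Ef(Z)\right|\le\eta\tag{2}$$

*for each of $f_1(z)=z^2$, $f_2(z)=\min(\eta z^4,z^2)$ and $f_3(z)=\mathbf 1\{|z|\le1/16\}$.*

*Proof.* Put $h=\ln(8L/\delta)>2$. Then $\tau\le e^h\pi$ and $m\ge80h/\eta^2$.

*Proof of (1).* Let $\theta=\eta/4$. For a tuple $\mathbf u$ of length $s$, define

$$F(\mathbf u)=\theta\sum_i g_i^T\Pi(\mathbf u)g_i-ms(\theta+2\theta^2).$$

For fixed $\mathbf u$, the sum is chi-squared with at most $ms$ degrees of freedom. Since $-\frac12\ln(1-2\theta)\le\theta+2\theta^2$ for $0\le\theta\le1/4$, we have $\mathbb Ee^{F(\mathbf u)}\le1$. By Fubini's theorem and Markov's inequality, the event

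$$\int e^F\,d\pi^{\otimes s}\le e^{hs}\qquad\text{for all }s\ge0$$

fails with probability at most $\sum_{s\ge1}e^{-hs}\le2e^{-h}$. This event involves neither $\tau$ nor $\lambda$. Assume that it holds.

Take any $\tau\le L\pi$ and $\lambda>0$, and let $Q$ be as in Lemma 5. Since $V\le1$ for unit vectors and $N\ge1$,

$$\mathbb E_Q\,e^{F-2hs}\le\sum_{s\ge0}\frac{e^{hs}e^{-2hs}}{\lambda^ss!}\int e^Fd\pi^{\otimes s}\le e^{1/\lambda}.$$

Jensen's inequality gives $\mathbb E_QF\le2h\,\mathbb E_Qs+1/\lambda$. Multiply by $\lambda/(m\theta)$ and apply Lemma 5:

$$\operatorname{avg}_i\,g_i^T\phi_\lambda(M)g_i\le\left(1+2\theta+\frac{2h}{m\theta}\right)\operatorname{tr}\phi_\lambda(M)+\frac1{m\theta}.$$

As $\operatorname{tr}\phi_\lambda(M)\le\operatorname{tr}M=1$, the excess over $\operatorname{tr}\phi_\lambda(M)$ is at most $\eta/2+12h/(m\eta)\le\eta$.

*Proof of (2).* Each of the three functions satisfies $0\le f(z)\le\max(1,z^2)$. Hence

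$$\mathbb E\big[f(Z)^2e^{f(Z)/4}\big]\le e^{1/4}+\mathbb E\big[Z^4e^{Z^2/4}\big]=e^{1/4}+12\sqrt2<20.$$

From $e^x\le1+x+\frac12x^2e^{|x|}$ we obtain $\mathbb Ee^{\beta(f(Z)-\mathbb Ef(Z))}\le e^{10\beta^2}$ for $|\beta|\le1/4$. Take $\beta=\pm\eta/20$. For each sign and each $f$, except with probability $e^{-h}$,

$$\int\exp\Big(\beta\sum_i\big(f(g_i\cdot u)-\mathbb Ef(Z)\big)\Big)d\pi(u)\le e^{10m\beta^2+h}.$$

Replacing $\pi$ by $\tau$ costs a further factor $e^h$. By Jensen's inequality, the left side of (2) is then at most $10|\beta|+2h/(m|\beta|)\le\eta$.

The total failure probability is at most $(2+6)e^{-h}\le\delta$. ∎

### A.3 Proof of Theorem 2

Let $U(x,x')=(x-x')/\|x-x'\|$, taking $U$ to be a fixed unit vector when $x=x'$. Let $\pi$ be the law of $U$ under $\mu\otimes\mu$, and assume the event of Lemma 6. The rest of the proof is deterministic. Expectations now refer to independent draws $X,X'$ from a cell $C$ satisfying the hypotheses.

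Translate and rescale so that $\mathbb EX=0$ and the covariance $\Sigma$ has trace one. This changes neither $U$ nor any gain. Writing $\rho=\rho(C)$ and $\Delta=\Delta(C)$, we have $\Delta_A^2=2$ and $\Delta^2=2\rho$. Define a probability measure on the sphere by

$$\tau(B)=\tfrac12\,\mathbb E\big[\|X-X'\|^2\,\mathbf 1\{U(X,X')\in B\}\big].$$

Then $\int uu^Td\tau=\Sigma$ and $\tau\le\rho\,\mu(C)^{-2}\pi\le L\pi$, so (1) and (2) apply. The top $d$ eigenvalues of $\phi_\lambda(\Sigma)$ are each at most $\lambda$, and the others sum to at most $\epsilon$. Thus

$$\operatorname{avg}_i\,g_i^T\phi_\lambda(\Sigma)g_i\le d\lambda+\epsilon+\eta.\tag{3}$$

Consider a split into an event $E$ of probability $p\in(0,1)$ and its complement. The two means are $b/p$ and $-b/(1-p)$, where $b=\mathbb E[X\mathbf 1_E]$. The usual decomposition of variance gives

$$\text{gain}=\frac{\|b\|^2}{p(1-p)}=\|w\|^2,\qquad w=\mathbb E[X\xi],\quad\xi=\frac{\mathbf 1_E-p}{\sqrt{p(1-p)}}.\tag{4}$$

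Here $\mathbb E\xi^2=1$. The same computation for $g\cdot X$ shows that the 2-means cut maximizes $(g\cdot w)^2$ among cuts along $g$. We also record that, for every vector $v$ and square-integrable random variable $\zeta$,

$$|v\cdot\mathbb E[X\zeta]|\le\sqrt{v^T\Sigma v}\,\sqrt{\mathbb E\zeta^2}.\tag{5}$$

Write $Y_i=g_i\cdot X$ and $Y_i'=g_i\cdot X'$.

**Part (a).** Take $\lambda=\kappa/d$. The right side of (3) is at most $3\kappa$, so at least three quarters of the indices satisfy

$$g_i^T\phi_\lambda(\Sigma)g_i\le12\kappa.$$

By (2) for $f_3$, we have $\operatorname{avg}_i\tau\{|g_i\cdot u|\le1/16\}\le1/16+\eta\le1/8$. Hence for at least three quarters of the indices this probability is at most $1/2$, which implies

$$\int|g_i\cdot u|\,d\tau\ge1/32.$$

At least half of the indices have both properties. Fix one and drop the subscript. Then

$$\mathbb E|Y|\ge\tfrac12\mathbb E|Y-Y'|\ge\frac1{2\Delta}\mathbb E\big[\|X-X'\|^2\,|g\cdot U(X,X')|\big]=\frac1\Delta\int|g\cdot u|\,d\tau\ge\frac1{32\Delta}.$$

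For the cut $E=\{Y>0\}$ we have $g\cdot b=\frac12\mathbb E|Y|$, and so $g\cdot w\ge\mathbb E|Y|$. The vector $w$ of the 2-means cut therefore satisfies

$$(g\cdot w)^2\ge\frac1{2048\,c}\ge24\kappa.$$

Put $v=\Sigma(\Sigma+\lambda I)^{-1}g$. Direct calculation gives $(g-v)^T\Sigma(g-v)+\lambda\|v\|^2=g^T\phi_\lambda(\Sigma)g$. By (5) and the Cauchy–Schwarz inequality,

$$(g\cdot w)^2\le\Big(\sqrt{(g-v)^T\Sigma(g-v)}+\|v\|\|w\|\Big)^2\le g^T\phi_\lambda(\Sigma)g\,\Big(1+\frac{\|w\|^2}\lambda\Big).$$

It follows that $24\kappa\le12\kappa(1+\|w\|^2/\lambda)$. The gain $\|w\|^2$ is thus at least $\lambda=\kappa/d$.

**Part (b).** Put $\alpha=1-\epsilon\ge100\eta$ and $\lambda=\alpha/(2d)$. Let $\Gamma$ be the supremum of the gains of all cuts along the dictionary. We show that the projections are correlated with $X$, and then write each clipped projection as an integral of cuts.

*Step 1: correlation.* Define the norm $\|z\|_\lambda^2=z^T(\Sigma+\lambda I)^{-1}z$. It satisfies

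$$\|z\|_\lambda\le\|z\|/\sqrt\lambda,\qquad\|\mathbb E[X\zeta]\|_\lambda\le\sqrt{\mathbb E\zeta^2}.\tag{6}$$

The second inequality follows from (5) with $v=(\Sigma+\lambda I)^{-1}\mathbb E[X\zeta]$. Now $\mathbb E[XY_i]=\Sigma g_i$, and $\Sigma(\Sigma+\lambda I)^{-1}\Sigma=\Sigma-\phi_\lambda(\Sigma)$. By (3), and by (2) for $f_1$,

$$\operatorname{avg}_i\|\mathbb E[XY_i]\|_\lambda^2\ge(1-\eta)-(\alpha/2+\epsilon+\eta)\ge0.48\,\alpha.\tag{7}$$

*Step 2: clipping.* For $0<a\le\eta^{-1/2}$,

$$(|z|-a)_+^2\le\frac{z^2\min(z^2,1/\eta)}{a^2}=\frac{f_2(z)}{\eta a^2}.$$

Since $\mathbb Ef_2(Z)\le3\eta$, inequality (2) gives $\operatorname{avg}_i\int f_2(g_i\cdot u)d\tau\le4\eta$. Using Jensen's inequality with $\mathbb EY_i'=0$, and then $\|X-X'\|\le\Delta$,

$$\begin{aligned}\operatorname{avg}_i\mathbb E(|Y_i|-a\Delta)_+^2&\le\operatorname{avg}_i\mathbb E(|Y_i-Y_i'|-a\Delta)_+^2\\&\le2\operatorname{avg}_i\int(|g_i\cdot u|-a)_+^2\,d\tau\le\frac8{a^2}.\end{aligned}\tag{8}$$

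Let $T=\Delta/\sqrt\eta$, and let $\bar Y_i$ be $Y_i$ clipped to $[-T,T]$. By (8), $\operatorname{avg}_i\mathbb E(Y_i-\bar Y_i)^2\le8\eta\le0.08\alpha$. Combining this with (6), (7) and the triangle inequality gives

$$\Big(\operatorname{avg}_i\|\mathbb E[X\bar Y_i]\|^2\Big)^{1/2}\ge\big(\sqrt{0.48}-\sqrt{0.08}\big)\sqrt{\alpha\lambda}\ge0.4\sqrt{\alpha\lambda}.\tag{9}$$

*Step 3: integrating over thresholds.* We have $\bar Y_i=-T+\int_{-T}^T\mathbf 1\{Y_i>t\}\,dt$. By (4),

$$\|\mathbb E[X\bar Y_i]\|\le\sqrt\Gamma\int_{-T}^T\sqrt{\Pr(Y_i>t)\Pr(Y_i\le t)}\,dt\le\sqrt{2\Gamma}\int_0^T\sqrt{\Pr(|Y_i|\ge t)}\,dt.$$

Put $q(t)=\operatorname{avg}_i\Pr(|Y_i|\ge t)$. Minkowski's integral inequality and (9) give

$$0.4\sqrt{\alpha\lambda}\le\sqrt{2\Gamma}\int_0^T\sqrt{q(t)}\,dt.\tag{10}$$

We bound the integral in three pieces.

- The interval $[0,1]$ contributes at most $1$.
- We have $\int_0^\infty tq(t)\,dt=\frac12\operatorname{avg}_i\mathbb EY_i^2\le1$. By Cauchy–Schwarz, $[1,2\Delta]$ contributes at most $\sqrt{\ln(2\Delta)}=\sqrt{\frac12\ln(8\rho)}$.
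- For $2\Delta\le t\le T$, inequality (8) with $a=t/(2\Delta)$ gives $q(t)\le128\Delta^2/t^4$. This interval contributes at most $\sqrt{32}$.

The total is at most $8\sqrt{\ln(e\rho)}$. Substituting in (10),

$$\Gamma\ge\frac{0.16\,\alpha\lambda}{128\ln(e\rho)}=\frac{\alpha^2}{1600\,d\ln(e\rho)}.$$

Since $1600<2000$, some cut has the gain claimed. ∎

### A.4 Proof of Corollary 3

Assume the event of Theorem 2 with $L=n^2$ and $\eta=\kappa$. Define

$$\Psi(C)=\Delta_A^2(C)+\frac{\Delta^2(C)}{cd}.$$

Let $R(C)$ be twice the least mean squared distance from the points of $C$ to an affine subspace of dimension at most $d$. Local covariance dimension $(d,\epsilon)$ is equivalent to $R(C)\le\epsilon\Delta_A^2(C)$. No split increases the weighted average of $\Delta_A^2$, of $\Delta^2$, or of $R$. For $R$, this follows by using the parent's subspace in both children.

Suppose $C$ is split by projection. Then $\Psi(C)\le2\Delta_A^2(C)$. If $R(C)\le\kappa\Delta_A^2(C)$, part (a) shows that the average of $\Psi$ falls by at least $\kappa\Psi(C)/(2d)$. Otherwise $\kappa\Psi(C)/(2d)<R(C)/d$.

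Suppose $C$ is split by distance. Here we follow [2]. By Markov's inequality, the median radius satisfies $r^2\le\Delta_A^2(C)<\Delta^2(C)/c$. The inner child holds at least half of the points and has squared diameter at most $4r^2\le\Delta^2(C)/2$. So the average of $\Delta^2$ falls by at least $\Delta^2(C)/4$. As $\Psi(C)\le2\Delta^2(C)/c$, the average of $\Psi$ falls by at least $\Psi(C)/(8d)$.

In every case the decrease is at least $\kappa\Psi(C)/(2d)-R(C)/d$. This also holds for single points, where $\Psi=R=0$. If $\Psi_j$ denotes the weighted average of $\Psi$ over $\mathcal P_j$, then

$$\Psi_{j+1}\le\Big(1-\frac\kappa{2d}\Big)\Psi_j+\frac{\epsilon\,\Delta_A^2(S)}d.$$

Summing the geometric series proves the bound. Under the additional hypothesis, the term $R(C)/d$ is never needed. ∎

### A.5 Proof of Theorem 4

Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^{m+1}$. For a unit vector $u$, let $K_u=\{x:(u\cdot x)^2\ge1-\epsilon\}$. Under $\sigma$, the variable $1-(u\cdot x)^2$ has the $\mathrm{Beta}(m/2,1/2)$ distribution, whose normalizing integral is at most $2$ for $m\ge2$. Therefore

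$$p:=\sigma(K_u)\ge\frac12\int_0^\epsilon t^{m/2-1}dt=\frac{\epsilon^{m/2}}m.$$

Consider all sets $K_u\cap H\cap H'$, where $H,H'$ are open or closed halfspaces. Each is a fixed Boolean combination of four halfspaces, so this class has VC dimension $O(m)$. For a class of VC dimension $r$, the expected maximum difference between true and empirical probabilities on $N$ independent samples is $O(\sqrt{r/N})$ [3, 15]. Hence some set of $O(m^5/p^2)=O(m^7\epsilon^{-m})$ points on the sphere approximates all these probabilities within $p/m^2$. Adjoin the negatives of these points. The approximation persists, because the class and $\sigma$ are invariant under negation. This is our data set.

Given $m$ directions, choose a unit vector $u$ orthogonal to all of them, and let $S$ consist of the data points in $K_u$. It is nonempty and symmetric. Thus it has mean zero, covariance of trace one, $\rho=2$, and local covariance dimension $(1,\epsilon)$.

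Let $\hat\nu$ be uniform on $S$, and let $\nu$ be $\sigma$ conditioned on $K_u$. The approximation gives

$$|\hat\nu(H\cap H')-\nu(H\cap H')|\le2/m^2\qquad\text{for all halfspaces }H,H'.\tag{11}$$

Let $H$ be the lighter side of a nontrivial cut along one of the directions. Put $q=\hat\nu(H)\le1/2$, $\hat b=\int_Hx\,d\hat\nu$ and $b=\int_Hx\,d\nu$. By (4), the gain is at most $2\|\hat b\|^2/q$. If $q\le1/m$, then $\|\hat b\|\le q$ bounds this by $2/m$.

Suppose $q>1/m$. Reflection in $u^\perp$ preserves both $\nu$ and $H$, so $b\perp u$. Under $\nu$, the variance in each unit direction orthogonal to $u$ is at most $\epsilon/m$. Hence Cauchy–Schwarz and (11) give $\|b\|^2\le\nu(H)/m\le2q/m$. For any unit vector $v$,

$$v\cdot b=\int_0^1\big[\nu(H\cap\{v\cdot x>t\})-\nu(H\cap\{v\cdot x<-t\})\big]dt,$$

and likewise for $\hat b$. So (11) yields $\|\hat b-b\|\le4/m^2$. Consequently

$$\|\hat b\|^2\le\frac{4q}m+\frac{32}{m^4}\le\frac{12q}m,$$

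and the gain is at most $24/m$. ∎
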